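# Counting Lagrange Multipliers in Global Optimality Conditions for Quadratic DC Problems over Concentric Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the global optimality condition of Jeyakumar and Glover for difference convex (DC) problems, the multiplier vector may change with the ε-subgradient being tested. The number of different multipliers required is studied here for maximizing a difference of positive semidefinite quadratic forms over a bounded intersection of $m$ concentric ellipsoids, the optimal value being positive. For each fixed $m\ge2$, the worst-case number needed to certify the optimal value within a factor $1+\eta$ has exact order $\eta^{-(m-2)/2}$. The upper bound does not depend on the number of variables. For $m\ge3$ the lower bound comes from one explicit problem in $2m-2$ variables, whose exact optimality condition needs a continuum of multipliers. For general convex data homogeneous of degree two, the sharp exponent is $(m-1)/2$.

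**Key words:** DC optimization, ε-subdifferential, Lagrange multipliers, S-lemma, lower bounds.

## 1. Introduction

We study the DC problem

$$
(\mathrm{DC})\qquad \text{global maximize } f(x)-p(x)\quad\text{subject to } g_i(x):=q_i(x)-1\le0,\quad i=1,\dots,m,
$$

where $m\ge2$ and $f,p,q_i:\mathbb R^n\to\mathbb R_+$ are convex and positively homogeneous of degree two. The feasible set is assumed bounded and the optimal value $\omega$ positive. We call (DC) *quadratic* if

$$
f(x)=x^TFx,\qquad p(x)=x^TPx,\qquad q_i(x)=x^TA_ix
$$

with positive semidefinite matrices. The constraints then describe concentric ellipsoids, possibly degenerate.

Building on Hiriart-Urruty [11], Jeyakumar and Glover [12] characterized global optimality for DC problems with convex constraints. Their condition tests every ε-subgradient of $f$ against a closed cone generated by the constraints. They asked when this condition reduces to a non-asymptotic form, or to one of Lagrangian type. Closedness conditions such as those in [6] allow the closure to be deleted. Even then, each ε-subgradient may need its own multiplier vector, whereas a Lagrangian condition uses a single one. The number of multipliers required thus measures how far the condition of [12] can be improved in this direction.

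The case of one multiplier is well understood for quadratic problems. For $m=2$, one multiplier is exact, by the S-lemma in Yuan's form [17]. For general $m$, Nemirovski, Roos and Terlaky [13] showed that one multiplier certifies a bound $O(\log m)\,\omega$, and that this order is best possible. Multipliers that depend on the slope appear as adjustable variables in [15], and restricting them to a finite list is a form of finite adaptability [2]. El Housni and Goyal [8] give lower bounds for such policies in robust linear optimization. The papers [3, 5] study the aggregations of quadratic inequalities needed to describe a convex hull. There the aggregations are imposed simultaneously, while here each test must be passed by a single one. We know of no earlier sharp bound on the number of multipliers for $m\ge3$.

In this paper we show that, for quadratic problems (DC) and fixed $m$, the worst-case number of multipliers needed to certify the bound $(1+\eta)\omega$ has order

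$$
\eta^{-(m-2)/2}.
$$

Discretizing the simplex of multipliers gives the exponent $(m-1)/2$, and this is sharp if nonquadratic data are allowed. So the saving of one dimension that the S-lemma gives for two constraints persists for every $m$, and it is never larger. The saving rests on two results. First, multipliers can always be chosen on the boundary of the simplex or where the Hessian of the Lagrangian is singular with at most $m-2$ negative eigenvalues. Second, this part of the determinantal hypersurface generically has covering numbers bounded independently of $n$, although the determinant can have degree $n$.

Section 2 defines certificates and states these two results. Section 3 proves the matching bounds and gives some extensions, and Section 4 lists open questions. The two results stated in Section 2 are proved in the appendix.

## 2. ε-Subdifferentials and Certificates

Let $\Delta$ be the unit simplex of $\mathbb R^m$, let $O$ be its relative interior, and put $\partial\Delta=\Delta\setminus O$ and $d=m-1$. For $\mu\in\Delta$ write $q_\mu=\sum_i\mu_iq_i$, and define $g_\mu$ and $A_\mu$ likewise. Boundedness of the feasible set gives $A_\mu\succ0$ for $\mu\in O$. The Euclidean norm is $|\cdot|$, and $\operatorname{ind}Q$ is the number of negative eigenvalues of a symmetric matrix $Q$.

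Let $h^*$ denote the Fenchel conjugate of $h$, and put $K_\mu=cl(\operatorname{cone}\operatorname{epi}g_\mu^*)$. The Farkas lemma [12, Lemma 5.2] states that

$$
(u,\alpha)\in K_\mu\iff\big[\,g_\mu(x)\le0\Longrightarrow u^Tx\le\alpha\,\big].\tag{1}
$$

We also use the sum rule $\operatorname{epi}(h_1+h_2)^*=\operatorname{epi}h_1^*+\operatorname{epi}h_2^*$ for finite convex functions [14, Theorem 16.4]. Equivalently, an affine minorant of a sum is a sum of affine minorants.

Let $\eta\ge0$ and $\beta=(1+\eta)\omega$. A set $M\subset\Delta$ is an *η-certificate* if

$$
\operatorname{epi}f^*+(0,\beta)\subset\operatorname{epi}p^*+\bigcup_{\mu\in M}K_\mu.\tag{2}
$$

By (1), this implies $f-p\le\beta$ on the feasible set. If $a$ is a global maximizer, then by [12, Lemma 2.1] condition (2) reads

$$
(\forall\varepsilon\ge0)(\forall v\in\partial_\varepsilon f(a))(\exists\gamma\ge0,\ u\in\partial_\gamma p(a),\ \mu\in M)\qquad
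\begin{pmatrix}v-u\\ (v-u)^Ta+\varepsilon-\gamma+\eta\omega\end{pmatrix}\in K_\mu .
$$

For $\eta=0$ this is the condition of [12, Theorem 3.2], with the weights that combine the constraints restricted to $M$. Scaling and closure remain free.

We call $M$ a *Lagrangian η-certificate* if for every affine function $\ell\le f$ there is $\mu\in M$ with

$$
\ell\le p+\beta q_\mu\quad\text{on }\mathbb R^n.\tag{3}
$$

Our upper bounds are proved for Lagrangian certificates, and our lower bounds for the weaker notion (2).

**LEMMA 2.1.** *Every Lagrangian η-certificate is an η-certificate, and $\Delta$ is a Lagrangian $0$-certificate.*

*Proof.* Let $(v,r)\in\operatorname{epi}f^*$ and $\ell(x)=v^Tx-r$. Inequality (3) says that

$$
(v,r+\beta)\in\operatorname{epi}(p+\beta g_\mu)^*=\operatorname{epi}p^*+\beta\operatorname{epi}g_\mu^*,
$$

which gives (2).

By homogeneity, $f-p\le\omega\max_iq_i$ on $\mathbb R^n$. So, for affine $\ell\le f$, the convex functions $p+\omega q_i-\ell$ are never all negative. By the convex theorem of the alternative [14, Theorem 21.1], some convex combination of them is nonnegative. □

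**LEMMA 2.2.** *Let $p=0$ and $f=\|\cdot\|^2$ for a norm with dual norm $\|\cdot\|_*$. If $M$ is an η-certificate and $\|v\|_*\le1$, then there is $\mu\in M$ such that $v^Tx\le\sqrt\beta$ whenever $q_\mu(x)\le1$.*

*Proof.* We have $(2\sqrt\beta\,v,\beta)\in\operatorname{epi}f^*$ and $\operatorname{epi}p^*=\{0\}\times\mathbb R_+$. Apply (2) and (1). □

We next discretize $\Delta$. For an integer $N\ge1$ put $t_j=(j/N)^2$. The *cells of order $N$* in $[0,1]^d$ are the boxes

$$
\prod_{i=1}^d[t_{a_i},t_{a_i+1}],\qquad a\in\{0,\dots,N-1\}^d.
$$

For $i=1,\dots,m$, let $\phi_i:[0,1]^d\to\Delta$ insert a $1$ in position $i$ and then divide by the sum of the coordinates. The images of these maps cover $\Delta$. The cells of $\Delta$ and their vertices are, by definition, the images of those of $[0,1]^d$. There are at most $mN^d$ cells, each of diameter $O(1/N)$.

As in polyhedral approximation of convex bodies [7], the error is quadratic in the mesh.

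**LEMMA 2.3.** *Let $\ell$ be affine and $\ell\le p+\omega q_\mu$. Every cell of order $N$ containing $\mu$ has a vertex $\mu'$ with $\ell\le p+(1+m/N^2)\,\omega q_{\mu'}$.*

*Proof.* Using the map $\phi_i$ that defines the cell, write $\mu=y/Y$, where $y_i=1$ and $Y=\sum_jy_j\ge1$. We choose a random vertex $\mu'=y'/\sum_jy'_j$, with $y'_i=1$ and the other coordinates independent.

Let $[l,h]\ni y_j$ be the $j$th edge of the cell. If $l=0$, take $y'_j=h=N^{-2}$. Otherwise choose $y'_j\in\{l,h\}$ so that $\mathbb E(1/y'_j)=1/y_j$. In that case $y'_j=l+h-lh/y'_j$, and hence

$$
\mathbb Ey'_j-y_j=l+h-\frac{lh}{y_j}-y_j\le(\sqrt h-\sqrt l)^2=N^{-2}.
$$

In all cases $y_j\mathbb E(1/y'_j)\le1$ and $\mathbb Ey'_j\le y_j+N^{-2}$. By independence,

$$
\mu_j\,\mathbb E\frac1{\mu'_j}=\frac{y_j}{Y}\Big(1+\mathbb E\frac1{y'_j}\sum_{k\ne j}\mathbb Ey'_k\Big)\le1+\frac m{N^2}.
$$

Put $\lambda=\omega\mu$ and $\lambda'=(1+m/N^2)\omega\mu'$. Then $\mathbb E(\lambda_j^2/\lambda'_j)\le\lambda_j$ for every $j$.

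By the sum rule, $\ell(x)=\ell_0(x)+\sum_j\lambda_j(u_j^Tx-c_j)$, where $\ell_0\le p$ and $u_j^Tx-c_j\le q_j(x)$. Taking $x=0$ gives $c_j\ge0$. So some outcome satisfies $\sum_jc_j\lambda_j^2/\lambda'_j\le\sum_jc_j\lambda_j$. Homogeneity gives

$$
\theta u_j^Tx-\theta^2c_j\le q_j(x)\qquad(\theta\ge0).
$$

Take $\theta=\lambda_j/\lambda'_j$, multiply by $\lambda'_j$ and sum over $j$. This yields $\ell\le p+\sum_j\lambda'_jq_j$. □

We now state the two results that save a dimension in the quadratic case.

**THEOREM 2.1.** *Let* (DC) *be quadratic, let $\beta\ge\omega$, and put $Q_\mu=P-F+\beta A_\mu$. For every affine $\ell\le f$, inequality* (3) *holds for some $\mu$ in the compact set*

$$
M_\beta=\partial\Delta\ \cup\ \{\mu\in\Delta:\det Q_\mu=0,\ \operatorname{ind}Q_\mu\le m-2\}.
$$

*Proof.* This is given in Section 5.1. □

For $m=2$ the index condition is $Q_\mu\succeq0$, the conclusion of the S-lemma.

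**THEOREM 2.2.** *Let $Q$ be an affine map from $\mathbb R^d$ to the real symmetric $n\times n$ matrices, with $\det Q(y)\ne0$ whenever $y$ has positive rational coordinates. Then*

$$
Z=\{y\in[0,1]^d:\det Q(y)=0,\ \operatorname{ind}Q(y)\le d\}
$$

*meets at most $C_dN^{d-1}$ cells of order $N$, where $C_d$ depends only on $d$.*

*Proof.* This is given in Section 5.2. □

The general covering bounds for algebraic sets [16] depend on the degree, and so would give a constant depending on $n$.

## 3. The Number of Multipliers

**THEOREM 3.1.** *For each $m\ge2$ there is a constant $C_m$ such that every quadratic problem* (DC) *with $m$ constraints, in any number of variables, has*

(i) *a compact Lagrangian $0$-certificate which, for every $N$, is covered by at most $C_mN^{m-2}$ cells of order $N$, and which therefore has finite $(m-2)$-dimensional Hausdorff measure;*

(ii) *for every $\eta\in(0,1]$, a Lagrangian η-certificate with at most $C_m\eta^{-(m-2)/2}$ elements.*

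*Proof.* (i) For $\mu\in O$, $\det(P-F+\beta A_\mu)$ is a nonzero polynomial in $\beta$. We may therefore choose $\beta_k\downarrow\omega$ such that this determinant is nonzero for every $\beta_k$ and every rational $\mu\in O$.

The matrix $Q_{\phi_i(y)}$ is a positive multiple of an affine function of $y$, to which Theorem 2.2 applies. Also, $\partial\Delta$ is covered by $mdN^{d-1}$ cells. Hence each $M_{\beta_k}$ is covered by at most $CN^{m-2}$ cells of order $N$, with $C$ depending only on $m$.

Pass to a subsequence along which $M_{\beta_k}$ converges in the Hausdorff metric to a compact set $M$. For fixed $N$, the same union of at most $CN^{m-2}$ cells contains infinitely many of the sets $M_{\beta_k}$. This union is closed, so it contains $M$.

If $\ell\le f$ is affine, Theorem 2.1 gives $\mu^k\in M_{\beta_k}$ with $\ell\le p+\beta_kq_{\mu^k}$. Any cluster point $\mu$ lies in $M$ and satisfies $\ell\le p+\omega q_\mu$.

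(ii) Take $N=\lceil\sqrt{m/\eta}\,\rceil$. By Lemma 2.3, the vertices of the cells covering $M$ form a Lagrangian η-certificate. There are at most $2^dCN^{m-2}$ of them. □

The next construction shows that neither part can be improved. It is both a convex maximization problem and a weakly convex program in the sense of [12, Section 3].

**THEOREM 3.2.** *For each $m\ge3$ there are $c_m>0$ and a quadratic problem* (DC) *on $\mathbb R^{2m-2}$, with $p=0$, $f=|\cdot|^2$ and $\frac12I\preceq A_i\preceq\frac32I$, such that*

(i) *every $0$-certificate has positive $(m-2)$-dimensional Hausdorff outer measure;*

(ii) *for $\eta\in(0,1]$, every η-certificate has at least $c_m\eta^{-(m-2)/2}$ elements.*

*Proof.* For $b=(\xi,\chi)\in\mathbb R\times\mathbb R^{d-1}$ consider the arrow matrix

$$
W(b)=\begin{pmatrix}1-\xi&-\chi^T\\-\chi&(1+\xi)I_{d-1}\end{pmatrix},
$$

which is affine in $b$. For a unit vector $y=(s,w)\in\mathbb R\times\mathbb R^{d-1}$ put

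$$
b(y)=(s^2-|w|^2,\ 2sw).
$$

Then $|b(y)|=1$ and $W(b(y))y=0$. If $b-b(y)=e=(e_0,e')$, it follows that

$$
W(b)y=(-se_0-w^Te',\ -se'+e_0w).
$$

Thus $e^TW(b)y=-s|e|^2$, and so

$$
|W(b)y|\ge|s|\,|b-b(y)|.\tag{4}
$$

Let $b_1,\dots,b_m$ be the vertices of a simplex in $\mathbb R^d$ containing the unit ball, and write $b_\mu=\sum_i\mu_ib_i$. Choose $c>0$ with $c\|W(b_i)\|\le\frac12$ for all $i$. On $\mathbb R^d\times\mathbb R^d$ define

$$
q_i(y,z)=|y|^2+|z|^2+2c\,z^TW(b_i)y.
$$

For every $x=(y,z)$ there is $\mu$ with $W(b_\mu)y=0$: if $y\ne0$, take $b_\mu=b(y/|y|)$. Then $|x|^2=q_\mu(x)\le\max_iq_i(x)$. Equality holds when $z=0$, so $\omega=1$.

Let $M$ be an η-certificate, where $\eta\ge0$. Let $y=(s,w)$ be a unit vector with $s^2\ge\frac12$, and put $v=(y,0)$. By Lemma 2.2, some $\mu\in M$ satisfies $v^TA_\mu^{-1}v\le1+\eta$. Write $A_\mu=I+H$. Then

$$
A_\mu^{-1}=I-H+HA_\mu^{-1}H,\qquad Hv=(0,\,cW(b_\mu)y),\qquad v^THv=0.
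$$

Using $A_\mu^{-1}\succeq\frac23I$ and (4), we obtain

$$
\eta\ge\tfrac23c^2|W(b_\mu)y|^2\ge\tfrac13c^2|b_\mu-b(y)|^2.
$$

The points $b(y)$ with $s^2\ge\frac12$ fill a hemisphere of dimension $m-2$. This hemisphere is therefore covered by the closed balls of radius $\sqrt{3\eta}/c$ centred at the points $b_\mu$, $\mu\in M$. For $\eta=0$ it lies in an affine image of $M$, which proves (i). For $\eta>0$ each ball covers area $O(\eta^{(m-2)/2})$, which proves (ii). □

**COROLLARY 3.1.** *Let $k_m(\eta)$ be the least integer $k$ such that every quadratic problem* (DC) *with $m$ constraints has an η-certificate with at most $k$ elements. For each $m\ge2$ there are positive constants $c_m,C_m$ with*

$$
c_m\,\eta^{-(m-2)/2}\le k_m(\eta)\le C_m\,\eta^{-(m-2)/2}\qquad(0<\eta\le1).
$$

*The same holds for Lagrangian certificates.*

*Proof.* Combine Lemma 2.1 with Theorems 3.1 and 3.2. For $m=2$ the lower bound holds because certificates are nonempty. □

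Thus one multiplier is exact for two concentric ellipsoids, while three well-conditioned concentric ellipsoids in $\mathbb R^4$ can require a continuum. We now turn to three variants of the problem.

### 3.1. Nonquadratic Objectives

The saving is lost if $f$ alone is allowed to be nonquadratic.

**THEOREM 3.3.** *Let $\eta\in(0,1]$. Every problem* (DC) *has a Lagrangian η-certificate with at most $C_m\eta^{-(m-1)/2}$ elements. For $n=m$, $p=0$, $f(x)=\max_ix_i^2$ and $q_i(x)=x_i^2$, every η-certificate has at least $c_m\eta^{-(m-1)/2}$ elements. The positive constants depend only on $m$.*

*Proof.* By Lemmas 2.1 and 2.3, the vertices of all cells of order $\lceil\sqrt{m/\eta}\,\rceil$ form a Lagrangian η-certificate.

In the example $\omega=1$. For $v\in O$, Lemma 2.2 gives $\mu\in M$, necessarily in $O$, with

$$
1+\eta\ge\sum_i\frac{v_i^2}{\mu_i}=1+\sum_i\frac{(v_i-\mu_i)^2}{\mu_i}\ge1+|v-\mu|^2.
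$$

So the balls of radius $\sqrt\eta$ about the points of $M$ cover $O$. Comparing volumes gives the lower bound. □

### 3.2. Quadratic Problems in Banach Spaces

Since $C_m$ does not depend on $n$, the upper bound extends to the spaces considered in [12].

**COROLLARY 3.2.** *Let $f,p,q_i$ be continuous nonnegative quadratic forms on a real Banach space. Suppose that $\sum_iq_i(x)>0$ for $x\ne0$, and that the supremum $\omega$ in* (DC) *is finite and positive. Then Theorem 3.1*(ii) *holds.*

*Proof.* Fix a feasible point at which $f-p>0$, and direct by inclusion the finite dimensional subspaces $V$ containing it. The restriction to $V$ has value in $(0,\omega]$. It therefore has a Lagrangian η-certificate $(\mu_V^1,\dots,\mu_V^k)$, where $k=\lfloor C_m\eta^{-(m-2)/2}\rfloor$ and repetitions are allowed.

A subnet converges in $\Delta^k$ to some $(\mu^1,\dots,\mu^k)$. Given an affine $\ell\le f$, there is an index $j$ such that $\ell\le p+(1+\eta)\omega q_{\mu_V^j}$ on $V$ cofinally along this subnet. Every point eventually lies in $V$, so the inequality holds everywhere with $\mu^j$. □

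### 3.3. Ellipsoids with Different Centres

**COROLLARY 3.3.** *Let $f,p,q_1,\dots,q_m$ be squared Euclidean norms of affine maps on $\mathbb R^n$. Suppose that the constraints $g_i=q_i-1\le0$ are strictly feasible and define a bounded set, on which $f-p$ has maximum $\omega$. There is a constant $C$, depending on the problem, with the following property. For each $\eta\in(0,1]$ there is a set $\Lambda\subset\mathbb R^m_+$ with at most $C\eta^{-(m-1)/2}$ elements such that every affine $\ell\le f$ satisfies*

$$
\ell-p-\sum_i\lambda_ig_i\le\omega+\eta\quad\text{on }\mathbb R^n
$$

*for some $\lambda\in\Lambda$.*

*Proof.* For some $L\ge1$ we have $f-p\le\omega+L\max(0,g_1,\dots,g_m)$. On a large ball this follows from Lipschitz continuity and the error bound given by Slater's condition. Outside the ball it follows from the quadratic growth of $\max_ig_i$.

Let a tilde denote homogenization with a new variable $\tau$, and choose $T\ge0$ with $\omega+T>L$. Put

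$$
f'=\tilde f+T\tau^2,\qquad q'_0=(\omega+T)\tau^2,\qquad q'_i=(\omega+T-L)\tau^2+L\tilde q_i.
$$

Then $f'-\tilde p\le\max_{0\le i\le m}q'_i$, with both sides equal to $\omega+T$ at $(a,1)$ for a maximizer $a$. These forms therefore define a quadratic problem (DC) with $m+1$ constraints and value $1$. Apply Theorem 3.1(ii) to it with $\eta'=\eta/(\omega+T)$.

An affine $\ell\le f$ lies below the tangent of $f$ at some point $w$. Using the tangent of $f'$ at $(w,1)$ and setting $\tau=1$, we get

$$
\ell+T\le p+(1+\eta')\Big(\omega+T+L\sum_{i=1}^m\mu_ig_i\Big)
$$

for some $\mu$ in the certificate. Take $\lambda_i=(1+\eta')L\mu_i$. □

## 4. Conclusions and Further Research

For quadratic problems (DC) with a fixed number of constraints, we have determined how far the optimality condition of [12] can be reduced toward a Lagrangian one. An exact condition needs an $(m-2)$-dimensional family of multipliers in the worst case, and relative accuracy $\eta$ needs of order $\eta^{-(m-2)/2}$ multipliers. The examples satisfy Slater's condition, so the obstruction is not a failure of regularity.

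Two questions remain. Our constants $c_m$ and $C_m$ are far apart, and we have not determined the dependence on $m$. For ellipsoids with different centres, Theorem 3.2 and Corollary 3.3 only place the exponent between $(m-2)/2$ and $(m-1)/2$. Which value is correct, already for two ellipsoids?

## 5. Appendix – Singular Multipliers and Their Covering Numbers

### 5.1. Proof of Theorem 2.1

The use of positive eigenspaces over a set of multipliers comes from Agrachev's topological theory of quadratic inequalities; see [1], and [3] for applications to aggregation. Here it is applied to a nonlinear family of matrices and localized at the multipliers that serve one minorant. Homology is singular with coefficients in $\mathbb Z_2$. We use excision, the Künneth formula and naturality of the cap product [10].

We may assume that $F\succ0$ and $\beta>\omega$. Indeed, replace $F$ by $F+\delta I$, with optimal value $\omega_\delta$, and replace $\beta$ by $\beta+\omega_\delta-\omega+\delta$. As $\delta\downarrow0$ we have $\omega_\delta\to\omega$. Both (3) and the conditions defining $M_\beta$ pass to the limit.

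For $\mu\in O$ put

$$
G_\mu=F^{-1}-(P+\beta A_\mu)^{-1}.
$$

Simultaneous diagonalization of $F$ and $P+\beta A_\mu$ shows that $G_\mu$ and $Q_\mu$ have the same inertia. The greatest affine minorant of $f$ with slope $2v$ is $\ell_v(x)=2v^Tx-v^TF^{-1}v$, and

$$
v^TG_\mu v=\min_x\,[\,p(x)+\beta q_\mu(x)-\ell_v(x)\,].\tag{5}
$$

In particular, $v^TG_\mu v$ is concave in $\mu$.

For each $v\ne0$, (5) is positive for some $\mu\in O$. To see this, take $\nu$ with $\ell_v\le p+\omega q_\nu$ from Lemma 2.1. Define $\mu$ by $\beta\mu=\omega\nu+(\beta-\omega)\bar\mu$, where $\bar\mu$ is the barycentre of $\Delta$. The minimizer $x$ in (5) is nonzero, and the minimum is at least $(\beta-\omega)q_{\bar\mu}(x)>0$.

Let $\mathbb P=\mathbb P^{n-1}$ be real projective space. A partition of unity and concavity now give a continuous map $\sigma:\mathbb P\to O$ with $y^TG_{\sigma[y]}y>0$ for all $y\ne0$.

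Let $E_\mu$ be the sum of the eigenspaces of $G_\mu$ with positive eigenvalue, and let $G_\mu^+$ be the positive part of $G_\mu$. Put

$$
J=\{(\mu,[y])\in O\times\mathbb P:\ y\in E_\mu\},
$$

with projections $\mathrm{pr}_1$ and $\mathrm{pr}_2$. For $U\subset O$ write $J_U=\mathrm{pr}_1^{-1}(U)$. The map

$$
\rho:\mathbb P\to J,\qquad\rho[y]=\big(\sigma[y],\,[G^+_{\sigma[y]}y]\big),
$$

is well defined and continuous. Since $y^TG^+_{\sigma[y]}y>0$, linear interpolation shows that $\mathrm{pr}_2\circ\rho$ is homotopic to the identity.

Let $\zeta=\rho_*[\mathbb P]\in H_{n-1}(J)$. For compact $S\subset O$, let $\zeta_S$ be the image of $\zeta$ in $H_{n-1}(J,J_{O\setminus S})$.

**LEMMA 5.1.** *If $v\ne0$ and $v\notin E_\mu$ for all $\mu\in O\setminus S$, then $\zeta_S\ne0$.*

*Proof.* The map $\mathrm{pr}_2$ sends the pair $(J,J_{O\setminus S})$ to $(\mathbb P,\mathbb P\setminus\{[v]\})$. It sends $\zeta_S$ to the local fundamental class at $[v]$, which is nonzero. □

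**LEMMA 5.2.** *If $S\subset O$ is compact and convex, or finite, and $G_\mu$ is nonsingular for all $\mu\in S$, then $\zeta_S=0$.*

*Proof.* For empty $S$ the relative group is zero. For finite $S$, excision splits it as a direct sum over the points of $S$. So assume that $S$ is nonempty, compact and convex.

Choose an open convex neighbourhood $D\subset O$ of $S$ on which $G_\mu$ is nonsingular. Over $D$ the spaces $E_\mu$ form a trivial vector bundle, of rank $e$ say. If $e=0$, the relative group vanishes by excision. Otherwise, since $H_*(D,D\setminus S)$ is $\mathbb Z_2$ in degree $d$ and zero elsewhere, excision and the Künneth formula give

$$
H_k(J,J_{O\setminus S})\cong H_d(D,D\setminus S)\otimes H_{k-d}(\mathbb P^{e-1}).
$$

Suppose that $\zeta_S\ne0$. Then $j=n-1-d$ lies between $0$ and $e-1$, and $\zeta_S=o\times[\mathbb P^j]$, where $o$ generates $H_d(D,D\setminus S)$.

Let $\alpha\in H^j(J)$ be the pullback under $\mathrm{pr}_2$ of the generator of $H^j(\mathbb P)$. Each fibre over $D$ is a projective subspace of $\mathbb P$, so $\alpha$ restricts to the generator on it. Hence $\zeta_S\frown\alpha=o\times[\mathrm{point}]$, and $\mathrm{pr}_1$ maps this class to the nonzero element of $H_d(O,O\setminus S)$.

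By naturality, that element is also the image of $(\mathrm{pr}_1)_*(\zeta\frown\alpha)\in H_d(O)$. But $H_d(O)=0$, because $O$ is convex and $d\ge1$. This is a contradiction. □

*Proof of Theorem 2.1.* It suffices to treat $\ell=\ell_v$. If $v=0$, any vertex of $\Delta$ will do. Otherwise let

$$
C=\{\mu\in O:\ v^TG_\mu v\ge0\}.
$$

This set is nonempty, convex and closed in $O$. By (5), inequality (3) holds on its closure in $\Delta$. If that closure meets $\partial\Delta$ we are done, so assume that $C$ is compact.

Suppose that $C$ misses $M_\beta$. Then none of the $\min(d,n)$ smallest eigenvalues of $G_\mu$ vanishes on $C$, and so each has constant sign there. Consequently, either $G_\mu$ is nonsingular throughout $C$, or $\operatorname{ind}G_\mu\ge d$ throughout $C$. In the first case Lemmas 5.1 and 5.2, with $S=C$, contradict each other.

In the second case choose a semialgebraic open neighbourhood $D$ of $C$, with closure in $O$, on which $\operatorname{ind}G_\mu\ge d$. The function $v^TG_\mu v$ is negative on the boundary of $D$ and positive at some point of $D$. Both properties persist for $v'$ near $v$. By concavity, for all such $v'$,

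$$
S(v'):=\{\mu\in O:v'\in E_\mu\}\subset\{\mu\in O:v'^TG_\mu v'>0\}\subset D.
$$

For $\mu\in D$ we have $\dim E_\mu\le n-d$, and $\dim E_\mu\le n-d-1$ if $G_\mu$ is singular. The semialgebraic set $J_D$ therefore has dimension at most $n-1$. Its part over singular matrices has dimension at most $n-2$.

A semialgebraic map does not raise dimension. Moreover, if its domain has dimension at most $n-1$, the points with an infinite fibre form a semialgebraic set of dimension at most $n-2$ [4, Sections 2.8 and 9.3]. Apply these facts to $\mathrm{pr}_2:J_D\to\mathbb P$. They give $v'$ arbitrarily near $v$ such that $S(v')$ is finite and $G_\mu$ is nonsingular on it. Lemmas 5.1 and 5.2, with $S=S(v')$, again contradict each other. □

### 5.2. Proof of Theorem 2.2

We show that, where the index is bounded, the determinant behaves along lines like a polynomial of bounded degree, after division by a positive function.

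**LEMMA 5.3.** *Let $Q$ be an affine family of symmetric matrices on a polytope $B$ with $V$ vertices. Suppose that $\operatorname{ind}Q\le r$ at each vertex and $\det Q\not\equiv0$ on $B$. Then there is a subspace $E$ of codimension at most $2Vr$ on which $Q(y)$ is positive definite for every $y$ in the relative interior of $B$.*

*Proof.* At each vertex, $Q$ is positive semidefinite on a subspace of codimension at most $r$. The intersection $E'$ of these subspaces has codimension at most $Vr$, and $Q(y)$ is positive semidefinite on $E'$ for all $y\in B$.

A nonnegative affine function on $B$ that vanishes at a relative interior point vanishes identically. So the subspace $E_0=\{x\in E':x^TQ(y)x=0\}$ is the same for all relative interior points $y$. Choose such a point with $Q(y)$ nonsingular. Since $Q(y)E_0$ is orthogonal to $E'$, we get $\dim E_0\le Vr$. Let $E$ be a complement of $E_0$ in $E'$. □

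The count of zeros in the next lemma is of a kind familiar from indefinite linear algebra [9]. We also need the estimate on the remaining factor.

**LEMMA 5.4.** *Let $H_0,H_1$ be real symmetric $n\times n$ matrices with $h(s)=\det(H_0+sH_1)\not\equiv0$. Suppose that $H_0+sH_1$ is positive definite on a subspace $E$ of codimension at most $R$ for $-1<s<1$. Let $h_E(s)$ be the determinant of its restriction to $E$ in a fixed basis, with $h_E=1$ if $E=\{0\}$. Then*

$$
h(s)/h_E(s)=\pi(s)e^{\psi(s)},\qquad|\psi(s)|\le10R|s|\qquad\big(-\tfrac12\le s\le\tfrac12\big),
$$

*where $\pi$ is a real polynomial of degree at most $2R$. The zeros of $\pi$ are exactly those zeros of $h$ that are nonreal or lie in $(-1,1)$.*

*Proof.* A change of basis of $E$ multiplies $h_E$ by a constant. So we may assume that $H_0|_E=I$ and $H_1|_E=\operatorname{diag}(c_j)$, where necessarily $|c_j|\le1$. Let $\kappa_1,\dots,\kappa_{n'}$ be the roots of the nonzero polynomial $\det(H_1-\kappa H_0)$, with multiplicity. Then

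$$
h(s)=\mathrm{const}\cdot s^{n-n'}\prod_j(1+s\kappa_j),\qquad h_E(s)=\prod_j(1+sc_j).
$$

For real $\kappa$, restriction to $E$ gives

$$
0\le\operatorname{ind}(H_1-\kappa H_0)-\#\{j:c_j<\kappa\}\le R.
$$

As $\kappa$ crosses a root, the index changes by at most the nullity at that root, which is at most its multiplicity. Hence every bounded interval $I$ satisfies

$$
\#\{j:\kappa_j\in I\}\ge\#\{j:c_j\in I\}-R.\tag{6}
$$

To obtain (6), compare the indices at the ends of an open interval that contains the same $\kappa_j$ and $c_j$ as $I$ and has none of them as an endpoint.

By (6), at least $n-2R$ of the $\kappa_j$ lie in $[-1,1]$. So

$$
\pi(s)=h(s)\Big/\prod_{\kappa_j\in[-1,1]}(1+s\kappa_j)
$$

has the stated degree and zeros.

For $x\in[-1,1]$ let $\nu(x)=\#\{j:\kappa_j\in[-1,x]\}-\#\{j:c_j\le x\}$. By (6), $\nu(x)\ge-R$ and $\nu(1)-\nu(x)\ge-R$. Also $\nu(1)\le n-\dim E\le R$. Thus $|\nu(1)|\le R$ and $|\nu|\le2R$. Finally,

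$$
\psi(s)=\sum_{\kappa_j\in[-1,1]}\ln(1+s\kappa_j)-\sum_j\ln(1+sc_j)=\nu(1)\ln(1+s)-\int_{-1}^1\frac{s\,\nu(x)}{1+sx}\,dx.
$$

For $|s|\le\frac12$ the last two terms are bounded in absolute value by $2R|s|$ and $8R|s|$. □

*Proof of Theorem 2.2.* Assume that $Z\ne\emptyset$, and let $T$ be its convex hull, which is compact. The index is subadditive, so Carathéodory's theorem gives $\operatorname{ind}Q\le r:=d(d+1)$ on $T$. Put $R=2^{d+1}r$. Let $L\ge16R$ be an integer, depending only on $d$, to be chosen at the end.

A *grid line* is a line parallel to a coordinate axis whose other coordinates belong to $\{t_1,\dots,t_N\}$. There are $dN^{d-1}$ grid lines, and $\det Q$ vanishes identically on none of them.

Suppose that a grid line meets $T$ in a nondegenerate segment. Regard $\det Q$ as a polynomial in the free coordinate. By Lemmas 5.3 and 5.4, at most $2R$ of its zeros are nonreal or lie in the open segment. *Mark* the points of the line given by the real parts of these zeros. In all, at most $2RdN^{d-1}$ points are marked.

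Call a cell index $a$ *regular* if

(a) $2L\le a_i\le N-L$ for every $i$;

(b) the box $B_a=\prod_i[t_{a_i-L},t_{a_i+L}]$ contains no marked point;

(c) $B_a$ does not meet the boundary of $T$ in $\mathbb R^d$.

We first count the irregular indices. At most $3LdN^{d-1}$ indices violate (a). Each marked point belongs to at most $(2L+1)^d$ boxes $B_a$.

For (c), fix $\epsilon\in\{-1,1\}^d$. Consider the cells containing a point $z\in T$ at which $T$ has a nonzero outer normal $w$ with $\epsilon_iw_i\ge0$ for all $i$. Two such cells cannot have indices $a$ and $a+j\epsilon$ with $j\ge2$, since the corresponding points $z,z'\in T$ would satisfy $w^T(z'-z)>0$. The index set is covered by $dN^{d-1}$ lines of direction $\epsilon$. Hence at most $2^{d+1}dN^{d-1}$ cells meet the boundary of $T$, and at most $(2L+1)^d$ times as many indices violate (c).

So there are at most $C_dN^{d-1}$ irregular indices. It remains to show that a cell with regular index $a$ does not meet $Z$.

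Suppose that it does. By (c), $B_a\subset T$. Lemma 5.3 gives a subspace $E$ of codimension at most $R$ on which $Q$ is positive definite throughout the interior of $B_a$. On that interior put

$$
\Phi=\det Q/\det(Q|_E).
$$

Use the coordinates $s_i=(y_i-t_{a_i})/(t_{a_i+1}-t_{a_i})$. By (a), consecutive grid values in $B_a$ are at distance

$$
\frac{2a_i+2j+1}{2a_i+1}\in\big[\tfrac12,2\big]\qquad(-L\le j<L).
$$

In these coordinates, $B_a$ therefore contains $[-L/2,L/2]^d$. The smaller box $B'=\prod_i[t_{a_i},t_{a_i+2R}]$ contains the cell and lies in $[0,4R]^d$. In what follows, implied constants depend only on $d$.

Take any axis-parallel line that meets $B'$ and on which $\det Q\not\equiv0$. Lemma 5.4, applied with parameter $2s_i/L$, shows that on its intersection with $B'$,

$$
\Phi=\pi(s_i)\,\big(1+O(1/L)\big),\qquad\deg\pi\le2R.\tag{7}
$$

If the line is a grid line, the real parts of the zeros of $\pi$ are marked. By (b), all these zeros have modulus at least $L/2$. Thus $\pi(0)\ne0$ and $\pi(s_i)/\pi(0)=1+O(1/L)$ on $[0,4R]$. Moving from the origin along at most $d$ grid lines, we find that $\Phi(0)\ne0$ and

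$$
\Phi/\Phi(0)=1+O(1/L)\tag{8}
$$

at every grid point of $B'$.

We extend (8) to all of $B'$, one coordinate at a time. Suppose that it holds at all points whose coordinates $s_i,\dots,s_d$ are grid values. Take a line through $B'$ in direction $i$ whose coordinates $s_{i+1},\dots,s_d$ are grid values. Then (8) holds at $2R+1$ points of this line. These lie in $[0,4R]$ and are at least $\frac12$ apart.

For large $L$ it follows that $\det Q\not\equiv0$ on the line, so (7) applies. The polynomial $\pi/\Phi(0)-1$ has degree at most $2R$ and is $O(1/L)$ at the $2R+1$ points. The Lagrange basis polynomials for these points are bounded by $(8R)^{2R}$ on $[0,4R]$. Hence $\pi/\Phi(0)-1$ is $O(1/L)$ on that whole interval, and (7) gives (8) along the line.

After $d$ steps, (8) holds throughout $B'$. If $L$ is large enough in terms of $d$, then $\Phi$ has no zero in $B'$. This contradicts the assumption that the cell meets $Z$. □
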